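\documentclass[12pt]{article}
\usepackage{amsmath, amsthm, amssymb, booktabs, natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dv}{div}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Tor}{T_{\mathrm{or}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{Optimal Residual Consistency Tests against Underestimated Internal
  Variability in Fingerprinting with an Unknown Covariance Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fingerprinting analyses of climate change rely on a residual consistency test
to check that climate models do not underestimate internal variability. The
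error covariance matrix must be learned from $n$ control runs, often fewer
than its dimension. For normal errors and independent runs, we determine how
powerful such a test can be and construct tests that attain the bounds. With
known fingerprints, we give an exact test that is maximin, for every dimension
and every $n$, against the alternative that the real variability is at least a
given multiple of the simulated one. When the residual dimension is at least
$n$, its asymptotic local power is that of a chi-squared test with $n/3$
degrees of freedom. When the dimension is proportional to $n$, a second exact
test, based on nonlinear shrinkage, attains the local asymptotic maximin power
against proportional variance inflation that would be available if the
eigenvalues of the covariance matrix were known. This requires no condition on
the eigenvalues. When they have a limiting distribution, the gain over the
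worst case is an explicit integral of the cube of the sample spectral density.
With errors in the fingerprints, a version of the second test keeps its level
in finite samples. It attains the corresponding bound if the covariance matrix
is well conditioned, the fingerprints are nondegenerate, the scaling factors
are bounded, and the limiting ratio of dimension to $n$ differs from one.
\end{abstract}

\section{Introduction}\label{sec:intro}

Fingerprinting attributes an observed change in climate to external forcings by
regressing the observations on the responses that climate models simulate under
those forcings \citep{AT99, AS03}. The regression error is the internal
variability of the climate. Only one realization of it is observed, so its
covariance matrix is taken from unforced control runs of the models. If the
models vary less than the real climate does, the confidence intervals for the
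regression coefficients, or scaling factors, are too short.

The standard safeguard is the residual consistency test of \citet{AT99}, which
compares a weighted residual sum of squares with a chi-squared or $F$
distribution. \citet{AS03} adapted it to errors in variables (EIV), that is, to
fingerprints that are themselves noisy. Its foundations have been disputed.
\citet{McK22} objected that its null hypothesis and null distribution had not
been established. \citet{CCM22} justified it when the covariance matrix is
estimated consistently, and noted that its power needs further study.

Consistent estimation is usually out of reach, because the number $n$ of
control runs is comparable to the dimension $N$ or smaller. Regularized
fingerprinting therefore shrinks the sample covariance matrix. \citet{RPT13}
used linear shrinkage and calibrated the residual test by simulation.
\citet{LCYZ20} proposed to choose a nonlinear shrinkage for the inference at
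hand, in their case estimation of the scaling factors. They pointed out that
the chi-squared reference fails in this setting, and left open the design of a
goodness-of-fit test that accounts for the estimation of the covariance matrix.
\citet{LL25} later optimized the linear shrinkage for the scaling factors.
\citet{LL26} allowed the simulated variability to be off by unknown factors,
estimated these at rate $N^{-1/2}$, and introduced a residual consistency test,
all in an asymptotic framework with a bounded and convergent spectrum. To our
knowledge, the best attainable power of a residual consistency test has not
been determined.

The usual invariance argument does not determine it. In a matrix normal model
that contains our reduced problem, \citet{Hoff16} showed that tests invariant
under all nonsingular linear maps are trivial when the dimension is too large,
and that otherwise the best of them is of Hotelling's type. A bivariate example
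of Stein shows, however, that invariant tests of a scale factor between two
covariance matrices can be beaten \citep[Chapters~6 and~8]{LR05}.

This paper makes three contributions, all for normal errors and independent
control runs. First, for known fingerprints, we find an exact test that is
maximin in finite samples against underestimated variability. This solves
Stein's testing problem for one observation against $n$, in every dimension.
Once the residual dimension reaches $n$, the control runs are asymptotically
worth $n/3$ degrees of freedom in the worst case. Second, for $N$ proportional
to $n$, we find the best local power against proportional variance inflation
when the eigenvalues of the covariance matrix are known and its eigenvectors
are not. One exact test, which does not use the eigenvalues, attains this power
whatever they are. Third, we extend this test to EIV. Its level holds in finite
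samples, and its optimality holds under
Assumptions~\ref{as:cov}--\ref{as:signal} below. In each case the comparison is
with all tests, not only with those built from a weight matrix.

Section~\ref{sec:model} states the testing problem. Section~\ref{sec:test}
constructs the tests and gives the results. Section~\ref{sec:size} evaluates
the worst-case bound at the sizes of a published temperature analysis, and
Section~\ref{sec:disc} discusses what remains open. All proofs are in the
Supplementary Materials.

\section{Residual Consistency in Fingerprinting}\label{sec:model}

The data follow
\begin{equation}\label{eq:model}
  Y = X\beta+\epsilon,\qquad
  \tilde X_i = X_i+\eta_i\quad(i\le p),\qquad
  Z_1,\dots,Z_n\sim\cN(0,\Sigma).
\end{equation}
Here $Y\in\R^N$ is the observed climate variable, $X=(X_1,\dots,X_p)$ holds the
fingerprints, $p<N$ is fixed, and $\eta_i\sim\cN(0,\Sigma/n_i)$ is the error of
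an average of $n_i$ forced runs. The vectors $\epsilon$, $\eta_i$ and $Z_j$ are
independent, and $\Sigma$ is an unknown positive definite matrix. In the
generalized least squares (GLS) setting $X$ is known and has rank $p$. In the
generalized total least squares (GTLS) setting only the $\tilde X_i$ are seen.

The null hypothesis is $H_0:\epsilon\sim\cN(0,\Sigma)$. A test has level
$\alpha\in(0,1)$ if it rejects with probability at most $\alpha$ under $H_0$,
for all values of the unknown parameters. For $\Delta>1$, \emph{inflation by
$\Delta$} is the alternative $\epsilon\sim\cN(0,\Delta\Sigma)$. We also consider
the much larger alternative
\[
  \mathcal A(\Delta):\quad \epsilon=\sqrt\Delta\,\epsilon_0+\xi,\qquad
  \epsilon_0\sim\cN(0,\Sigma),
\]
where $\xi$ is any random vector independent of $\epsilon_0$ and of the control
runs. It includes every normal error whose covariance matrix exceeds
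$\Delta\Sigma$ in the semidefinite order, together with any omitted forcing and
any independent observational error.

In the GLS setting put $d=N-p$, and let the columns of $X_\perp$ be an
orthonormal basis of the orthogonal complement of the fingerprints. Define
\[
  y=X_\perp^\top Y,\qquad z_j=X_\perp^\top Z_j,\qquad
  \Omega=X_\perp^\top\Sigma X_\perp .
\]
For known $\Sigma$, the classical test refers $y^\top\Omega^{-1}y$ to
$\chi^2_d$. Fix $\tau>0$. Against inflation by $1+\tau\sqrt{2/d}$ its power
tends to $\Phi(\tau-z_\alpha)$, where $\Phi$ is the standard normal
distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. We say that a test
has $\nu$ \emph{effective degrees of freedom} if the same holds with $\nu$ in
place of $d$.

\section{Test Construction}\label{sec:test}

We treat the GLS setting first, for the worst covariance matrix and then for
each spectrum, and use the results for GTLS.

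\subsection{GLS: The Worst Case}

Let $r=\min(d,n)$, and let the subscript $(k)$ select the first $k$
coordinates. The Hotelling statistic at truncation $k$ is
\[
  H_k=y_{(k)}^\top\Big(\sum_{j=1}^n z_{j(k)}z_{j(k)}^\top\Big)^{-1}y_{(k)},
  \qquad k=1,\dots,r,
\]
and $H_0$ is read as $0$ in formulas. We combine all truncations:
\[
  \Lambda_\Delta=\sum_{k=1}^{r-1}\log\frac{1+H_k}{\Delta+H_k}
  +\frac{n+2-r}{2}\,\log\frac{1+H_r}{\Delta+H_r}.
\]
The \emph{nested test} rejects when $\Lambda_\Delta$ exceeds its upper $\alpha$
null quantile. Define
\begin{equation}\label{eq:nustar}
  \nu_*=\sum_{k=1}^{r}\frac{(n+2-k)(n+1-k)}{(n+1)(n+3)}
  =\frac n3\Big\{1-\Big(1-\frac dn\Big)_+^3\Big\}+O(1).
\end{equation}

\begin{theorem}\label{thm:maximin}
Consider the GLS setting with any $d\ge1$, $n\ge1$ and $\Delta>1$.
\begin{enumerate}
\item[(a)] Under the null hypothesis, the ratios $(1+H_{k-1})/(1+H_k)$,
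$k\le r$, are independent $\mathrm{Beta}\{(n+1-k)/2,1/2\}$ variables. The
nested test has size exactly $\alpha$ for all $\beta$ and $\Sigma$.
\item[(b)] Its power against inflation by $\Delta$ is a number $\pi_*(\Delta)$
free of $\beta$ and $\Sigma$, and its power is at least $\pi_*(\Delta)$
throughout $\mathcal A(\Delta)$. For every level $\alpha$ test, the infimum over
$(\beta,\Sigma)$ of the power against inflation by $\Delta$ is at most
$\pi_*(\Delta)$. Hence the nested test is maximin against $\mathcal A(\Delta)$.
\item[(c)] If $d$ and $n$ tend to infinity at any relative rate, then
$\pi_*(1+\tau\sqrt{2/\nu_*})\to\Phi(\tau-z_\alpha)$.
\end{enumerate}
\end{theorem}

The proof of Theorem~\ref{thm:maximin} is in Appendix~\ref{app:maximin}. It
replaces the full linear group by the triangular group, as \citet{JS61} did for
covariance estimation.

\begin{remark}
Under inflation, $(n+1-k)H_k/k$ is $\Delta$ times an $F_{k,n+1-k}$ variable. A
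single truncation with $k,n-k\to\infty$ thus gives $k(n-k)/n\le n/4$ effective
degrees of freedom, so adding coordinates beyond $n/2$ lowers its power. In
contrast, $\nu_*$ is nondecreasing in $d$.
\end{remark}

\subsection{GLS: Adapting to the Spectrum}\label{sec:adapt}

The nested test has the same power against inflation at every $\Sigma$, and it
ignores all coordinates after the $n$th. To do better at favourable $\Sigma$,
pool the residual with the control runs. Let
\[
  M=n+1,\qquad m=\min(d,M),\qquad K=\max(d,M),\qquad
  S=yy^\top+\sum_{j=1}^n z_jz_j^\top .
\]
Let $\lambda_1,\dots,\lambda_m$ be the nonzero eigenvalues of $S$, with unit
eigenvectors $u_i$, and put $s_i=\log\lambda_i$ and
$x_i=u_i^\top y/\sqrt{\lambda_i}$. For a bandwidth $h>0$, define
\[
  q_h(t)=\coth\frac t2-\frac2t+\frac{2t}{t^2+h^2},\qquad q_h(0)=0,
\]
and
\begin{equation}\label{eq:T}
  \hat a_i=K+\sum_{j=1}^m q_h(s_i-s_j),\qquad
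  T=\sum_{i=1}^m\hat a_ix_i^2
  =y^\top\Big(\sum_{i=1}^m\frac{\hat a_i}{\lambda_i}u_iu_i^\top\Big)y .
\end{equation}
The weight matrix in~\eqref{eq:T} is a smoothed form of the eigenvalue
correction of \citet{Stein86}. \citet{LW22} smooth the same correction with a
different kernel.

Under the null hypothesis the law of the matrix $(y,z_1,\dots,z_n)$ is
unchanged by right multiplication with an orthogonal matrix. Given $S$,
therefore, $(x_1,\dots,x_m)$ is distributed as the first $m$ coordinates of a
uniform unit vector in $\R^M$. The \emph{spectral test} rejects when $T$ exceeds
its upper $\alpha$ quantile under this conditional law, which is continuous and
easy to simulate. It is a rotation test \citep{Lan05}, and its size is exactly
$\alpha$ for all $d,n,h,\beta$ and $\Sigma$. Since $q_h$ is odd,
$\sum_i\hat a_i=dM$. With $\hat a_i=0$ for $m<i\le M$, the null moments are
\[
  \E(T\mid S)=d,\qquad \Var(T\mid S)=2\hat\nu,\qquad
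  \hat\nu=\frac{1}{M(M+2)}\sum_{i=1}^M(\hat a_i-d)^2 .
\]

The oracle counterparts, with moments taken under the null hypothesis, are
\[
  a_i=\E\big(\lambda_iu_i^\top\Omega^{-1}u_i\mid\lambda_1,\dots,\lambda_m\big),
  \qquad \Tor=\sum_{i=1}^m a_ix_i^2,\qquad \nu(\Omega)=\tfrac12\Var(\Tor).
\]
The number $\nu(\Omega)$ depends only on $n$ and the eigenvalues of $\Omega$.

\begin{assumption}\label{as:ratio}
The ratio $d/n$ stays in a fixed compact subset of $(0,\infty)$.
\end{assumption}

\begin{lemma}\label{lem:oracle}
(a) For all $d$, $n$ and $\Omega$, we have $\nu_*\le\nu(\Omega)\le d$, with
$\nu(\Omega)=d$ if $\Omega$ is a multiple of the identity.
(b) Under Assumption~\ref{as:ratio} and the null hypothesis, for $1/n\le h\le1$,
\[
  \E(T-\Tor)^2\le Cn\{h+(nh)^{-2}\},
\]
where $C$ depends only on the bounds on $d/n$.
\end{lemma}

\begin{theorem}\label{thm:adapt}
Consider the GLS setting under Assumption~\ref{as:ratio}, with $n\to\infty$ and
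any sequence of positive definite $\Sigma$. Let
$\Delta_n=1+\tau\sqrt{2/\nu(\Omega)}$.
\begin{enumerate}
\item[(a)] If $h\to0$ and $nh\to\infty$, the power of the spectral test against
inflation by $\Delta_n$ tends to $\Phi(\tau-z_\alpha)$. Moreover,
$\hat\nu/\nu(\Omega)\to1$ in probability under both hypotheses.
\item[(b)] Let $\mathcal O_n$ be the set of $\Sigma'$ for which
$X_\perp^\top\Sigma'X_\perp$ has the same eigenvalues as $\Omega$. If tests
$\varphi_n$ have level $\alpha$ over all $\beta$ and all
$\Sigma'\in\mathcal O_n$, then
\[
  \limsup_{n\to\infty}\ \inf_{\beta,\ \Sigma'\in\mathcal O_n}
  \E_{\Delta_n,\beta,\Sigma'}\,\varphi_n\le\Phi(\tau-z_\alpha).
\]
\end{enumerate}
\end{theorem}

Thus knowledge of the whole spectrum would not improve on the spectral test. No
bound on the condition number is needed, so spikes and rapidly decaying
eigenvalues are allowed.

The optimal degrees of freedom have a closed form. Suppose that
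$d/n\to c\in(0,\infty)$ and that the eigenvalue distribution of $\Omega$
converges weakly to a probability distribution on $(0,\infty)$. The eigenvalue
distribution of the sample covariance matrix then converges to a law with mass
$(1-1/c)_+$ at zero and a density $f$ on $(0,\infty)$ \citep{Sil95, SC95}.

\begin{theorem}\label{thm:formula}
Under these conditions,
\[
  \frac{\nu(\Omega)}{n}\longrightarrow
  \frac{1-(1-c)_+^3}{3}
  +\frac{4\pi^2c^3}{3}\int_0^\infty\lambda^2f(\lambda)^3\,d\lambda .
\]
\end{theorem}

The proofs of Lemma~\ref{lem:oracle} and
Theorems~\ref{thm:adapt}--\ref{thm:formula} are in Appendix~\ref{app:adapt}.

\begin{remark}
The first term is the worst-case value in Theorem~\ref{thm:maximin}. The second
is the gain from eigenvalues that are close on the logarithmic scale. It is a
multiplicative analogue of the cubic formula for free Fisher information of
\citet{Voi93}. For the Mar\v cenko--Pastur density the two terms add up to $c$,
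in agreement with Lemma~\ref{lem:oracle}(a).
\end{remark}

\subsection{GTLS}

With EIV the fingerprints cannot be projected out. Form the $N\times(p+1)$
matrix
\[
  B=(Y,\sqrt{n_1}\,\tilde X_1,\dots,\sqrt{n_p}\,\tilde X_p).
\]
Let $\kappa=\sum_i\beta_i^2/n_i$ and
$\omega_0=(1,-\beta_1/\sqrt{n_1},\dots,-\beta_p/\sqrt{n_p})^\top/\sqrt{1+\kappa}$.
Under the null hypothesis, $B\omega_0$ is distributed as a control run. For a
unit vector $\omega$, let $\Pi_\omega$ be the orthogonal projection onto
$\{Bv:v\perp\omega\}$, and put
\[
  \mathcal C=\Big\{\omega:\ \|\omega\|=1,\ \ \|B\omega\|\le\max_j\|Z_j\|,\ \
  \|\Pi_\omega B\omega\|\le\max_j\|\Pi_\omega Z_j\|\Big\}.
\]
Suppose that $\alpha>2/(n+1)$. For each $\omega\in\mathcal C$, apply the
spectral test at level $\alpha-2/(n+1)$ with $d=N$, $y=B\omega$ and $z_j=Z_j$,
counting a pooled matrix of rank below $m$ as a non-rejection. The \emph{GTLS
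spectral test} rejects if all these tests reject. Maximizing a $p$-value over a
confidence set is the device of \citet{BB94}. The two inequalities defining
$\mathcal C$ are rank versions of the statistics of \citet{AR49} and
\citet{Kle02}.

\begin{assumption}\label{as:cov}
$N/n\to c\in(0,\infty)$ with $c\ne1$, and the eigenvalues of $\Sigma$ lie in a
fixed interval $[1/C_0,C_0]$.
\end{assumption}

\begin{assumption}\label{as:signal}
The smallest eigenvalue of $X^\top X/N$ is at least $1/C_0$, and $\kappa$ is
bounded.
\end{assumption}

\begin{theorem}\label{thm:eiv}
(a) The GTLS spectral test has level $\alpha$ for all $X$, $\beta$, $\Sigma$,
$N$ and $n_i$, whenever $\alpha>2/(n+1)$.

(b) Let Assumptions~\ref{as:cov}--\ref{as:signal} hold, let $h=n^{-\gamma}$
with $0<\gamma<1/4$, and let
\[
  \Delta_n=1+(1+\kappa)\,\tau\sqrt{2/\nu(\Sigma)},
\]
where $\nu(\Sigma)$ is computed with $d=N$. The power of the test against
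inflation by $\Delta_n$ tends to $\Phi(\tau-z_\alpha)$.

(c) In the setting of (b), take any level $\alpha$ tests. Keep $\beta$ fixed,
and take the infimum of their power over all covariance matrices with the
eigenvalues of $\Sigma$ and all $X$ satisfying Assumption~\ref{as:signal}. The
upper limit of this infimum is at most $\Phi(\tau-z_\alpha)$.
\end{theorem}

The proof of Theorem~\ref{thm:eiv} is in Appendix~\ref{app:eiv}. The ensemble
sizes $n_i$ may be fixed or may grow at any rate. The theorem says that noise
in the fingerprints divides the optimal degrees of freedom by $(1+\kappa)^2$.

\section{Degrees of Freedom in Temperature Analyses}\label{sec:size}

\citet{LCYZ20} analyzed mean temperature with $p=2$ forcings and $n=223$
control segments. Table~\ref{tab:df} evaluates~\eqref{eq:nustar} at three of
their dimensions, treating the fingerprints as known and the segments as
independent draws from one model. It also lists $d(n+1-d)/(n+3)$, which is
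twice the Fisher information about $\log\Delta$ in the untruncated statistic
$H_d$.

\begin{table}[ht]
\centering
\caption{Degrees of freedom with $n=223$ and $p=2$.}\label{tab:df}
\begin{tabular}{lrccc}
\toprule
Region & $N$ & Known $\Sigma$ & Hotelling & Maximin $\nu_*$\\
\midrule
Central North America & 176 & 174 & 38.5 & 73.2\\
Southern Canada & 220 & 218 & 5.8 & 74.0\\
Global & 572 & 570 & undefined & 74.0\\
\bottomrule
\end{tabular}
\end{table}

In the local approximation, power one half at level $0.05$ requires
$\Delta-1\approx1.645\sqrt{2/\nu}$. For the global analysis this is $0.10$ with
$\nu=570$ and $0.27$ with $\nu=74$. The statistic $\hat\nu$ estimates where
between these extremes a given data set lies. These figures come from the
formulas alone; we have not run simulations or reanalyzed the data.

\section{Discussion}\label{sec:disc}

The question of \citet{LCYZ20} has a positive answer that needs no bootstrap
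from an estimated covariance matrix. Residual consistency can be tested at a
guaranteed level in finite samples, and Theorems~\ref{thm:maximin}--\ref{thm:eiv}
give the unavoidable cost in power. Their principle of fitting the weight
matrix to the inference also carries over. For this inference it leads to a
Stein-type correction of the pooled sample covariance matrix.

Several questions remain. Our optimality results concern variability that is
too small overall. Passing these tests does not show that the models are right
in a particular direction, such as that of a fingerprint. Only the nested test
is proved to keep its power over all of $\mathcal A(\Delta)$, and it would be
useful to know whether the spectral test does so asymptotically. We do not know
whether Theorem~\ref{thm:eiv}(b) extends to $c=1$ or to ill-conditioned
$\Sigma$. Finally, exactness rests on normal, independent control runs with a
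common covariance matrix, which is an idealization when several climate models
are pooled.

\newpage
\appendix
\numberwithin{equation}{section}
\begin{center}{\Large Supplementary Materials}\end{center}

Throughout, $M=n+1$, $m=\min(d,M)$, $A=(y,z_1,\dots,z_n)$ is the $d\times M$
data matrix, and $e$ is the first coordinate vector of $\R^M$. In the
\emph{reduced model} the columns of $A$ are independent,
$y\sim\cN(0,\Delta\Omega)$ and $z_j\sim\cN(0,\Omega)$. We write
$\theta=\log\Delta$. Constants $C$ may change from line to line.

\section{Proof of Theorem~\ref{thm:maximin}}\label{app:maximin}

\subsection{Reduction}\label{app:reduce}

Upper bounds on power need only be proved in the reduced model. To see this,
let $\Pi$ project onto the columns of $X$, and for each $\Omega$ take
$\Sigma=X_\perp\Omega X_\perp^\top+\Pi$. Under inflation by $\Delta$ take
$\beta=0$. Under the null hypothesis draw $\beta$ from
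$\cN\{0,(\Delta-1)(X^\top X)^{-1}\}$. In both cases
$(\Pi Y,\Pi Z_1,\dots,\Pi Z_n)$ is independent of $A$ and has the same law, free
of $\Omega$. Averaging a level $\alpha$ test over these variables gives a level
$\alpha$ test in the reduced model with the same power.

\subsection{The Best Invariant Test}

The group of lower triangular matrices with positive diagonal acts on $A$ from
the left. It preserves $\Delta$ and every $H_k$, and it is transitive on the
matrices $\Omega$. The law of an invariant statistic can thus be computed at
$\Omega=I$, where the rows of $A$ are independent
$\cN\{0,I+(\Delta-1)ee^\top\}$.

Let $o_1,\dots,o_m$ be the Gram--Schmidt orthonormalization of the first $m$
rows. It is invariant, and the orbit of $A$ contains the matrix with rows
$o_1,\dots,o_m$ followed by zero rows. So it is a maximal invariant. Put
\[
  j_k=M-k+1,\quad \ell_k=\sum_{i\le k}(e^\top o_i)^2,\quad
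  \zeta_k=\frac{(e^\top o_k)^2}{1-\ell_{k-1}},\quad
  D_k=1+(\Delta-1)(1-\ell_k).
\]
For $k\le r$, $\ell_k$ is the leverage of $y_{(k)}$ among the $M$ truncated
columns. The Sherman--Morrison formula gives $1-\ell_k=1/(1+H_k)$, and hence
$D_k=(\Delta+H_k)/(1+H_k)$.

Condition on the first $k-1$ rows. Their orthogonal complement has dimension
$j_k$. The projection of row $k$ onto it is normal with covariance
$V=I+(\Delta-1)\bar e\bar e^\top$, where $\bar e$ is the projection of $e$ and
$\|\bar e\|^2=1-\ell_{k-1}$. If $\Delta=1$, then $o_k$ is uniform on the unit
sphere of this space, and $\zeta_k\sim\mathrm{Beta}\{1/2,(j_k-1)/2\}$
independently of the past. Since $1-\zeta_k=(1+H_{k-1})/(1+H_k)$ and
$\Lambda_\Delta$ has a continuous law, part~(a) follows.

For general $\Delta$, the density of $o_k$ relative to the uniform law is
\begin{equation}\label{eq:factor}
  (\det V)^{-1/2}(o_k^\top V^{-1}o_k)^{-j_k/2}
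  =D_{k-1}^{-1/2}(D_k/D_{k-1})^{-j_k/2}.
\end{equation}
This equals one if $k=M$. The product over $k\le r$ is
$\Delta^{n/2}\exp(\Lambda_\Delta)$. By the Neyman--Pearson lemma, the nested
test is the most powerful invariant test. Call its power $\pi_*(\Delta)$.

The triangular group is solvable, hence amenable, and the model is dominated.
For such a group, the Hunt--Stein theorem provides for every test an invariant
test whose rejection probability lies between the infimum and the supremum of
that of the original test over each orbit
\citep[Sections~6.5 and~8.5]{LR05}; see \citet{BM81} for the conditions on the
group. With Appendix~\ref{app:reduce}, this gives the upper bound in part~(b).

\subsection{Power over the Whole Alternative}

By invariance take $\Omega=I$, and condition on $y$. Regressing row $k$ of the
control runs on the preceding rows shows that $(H_k)$ is a Markov chain with
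\begin{equation}\label{eq:chain}
  H_k=H_{k-1}+\big(y_k+\sqrt{H_{k-1}}\,g_k\big)^2/\chi^2_{n+1-k},
\end{equation}
where the standard normal variables $g_k$ and the chi-squared variables are
independent. We claim that the right side is stochastically increasing in
$|y_k|$ and in $H_{k-1}$.

The first claim holds because the normal density is symmetric and unimodal. For
the second, fix $t>H_{k-1}>0$ and write $\sin\vartheta=\sqrt{H_{k-1}/t}$ with
$0<\vartheta<\pi/2$, $b=y_k/\sqrt t$ and $j=n+1-k$. The probability that
\eqref{eq:chain} is at most $t$ equals
\[
  F(\vartheta)=\sum_\pm\E\,\Phi\Big(\frac{\chi_j\cos\vartheta\pm b}
  {\sin\vartheta}\Big)-1 .
\]
Differentiate, and use the identity
$u^2+(u\cos\vartheta\pm b)^2/\sin^2\vartheta
=b^2+(u\pm b\cos\vartheta)^2/\sin^2\vartheta$. For a constant $c_j>0$,
\[
  F'(\vartheta)=c_je^{-b^2/2}\sum_\pm\int_0^\infty u^{j-1}
  \frac{\partial}{\partial u}
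  \exp\Big\{-\frac{(u\pm b\cos\vartheta)^2}{2\sin^2\vartheta}\Big\}\,du .
\]
Integration by parts gives $F'\le0$ for every $j\ge1$. The probability is zero
when $t\le H_{k-1}$, so the claim follows.

The statistic $\Lambda_\Delta$ increases in each $H_k$. Coupling the chains by
quantiles shows that the rejection probability given $y$ is nondecreasing in
each $|y_k|$. Under $\mathcal A(\Delta)$ we have $y=\sqrt\Delta\,g+\xi'$, with
$g$ standard normal and independent of $\xi'$. Given $\xi'$, the $|y_k|$ are
independent and stochastically at least as large as $\sqrt\Delta\,|g_k|$. The
power is therefore at least $\pi_*(\Delta)$, which completes part~(b).

\subsection{The Limit}

Let $\delta=\Delta-1=\tau\sqrt{2/\nu_*}$. The terms in~\eqref{eq:nustar}
decrease in $k$, and their average over $k\le n$ is $(n+2)/\{3(n+3)\}$. Hence
$r/4\le\nu_*\le r$ and $\delta\asymp r^{-1/2}$. Put
$\delta_k=\delta(1-\ell_{k-1})/D_{k-1}\in[0,\delta]$, which depends only on the
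first $k-1$ rows. The logarithm of~\eqref{eq:factor} is
\begin{equation}\label{eq:expand}
  \tfrac12\log(1-\delta_k)-\tfrac{j_k}2\log(1-\delta_k\zeta_k)
  =\tfrac12\delta_k(j_k\zeta_k-1)-\tfrac14\delta_k^2
  +O(\delta^3+\delta^2j_k\zeta_k^2).
\end{equation}
Work under the null hypothesis. The variable $j_k\zeta_k$ has mean one, variance
$2(j_k-1)/(j_k+2)$ and a bounded fourth moment. Since
$\sum_{k\le r}1/j_k\le1+\log r$, the remainders sum to $o_P(1)$. The variable
$1-\ell_{k-1}$ has mean $j_k/M$, second moment $j_k(j_k+2)/\{M(M+2)\}$ and
variance $O(1/M)$. It follows that
$\sum_k\delta_k^2=\delta^2\{\nu_*+o_P(r)\}\to2\tau^2$. By the martingale central
limit theorem, the log likelihood ratio converges to $\cN(-\tau^2/2,\tau^2)$.
Le Cam's third lemma gives part~(c). \qed

For later use, \eqref{eq:expand} shows that the score of the maximal invariant
at $\theta=0$ is the bounded statistic
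\begin{equation}\label{eq:J}
  J=\frac12\sum_{k\le r}(1-\ell_{k-1})(j_k\zeta_k-1),\qquad
  \text{with}\quad\E J^2=\nu_*/2 .
\end{equation}

\section{Justification of the Spectral Test in the GLS Case}\label{app:adapt}

We work in the reduced model and write $\nu=\nu(\Omega)$ and $t_{ij}=s_i-s_j$.
Expectations without a subscript are under $\theta=0$.

\subsection{The Score and Proof of Lemma~\ref{lem:oracle}(a)}\label{app:score}

Let $\Psi(\lambda)$ be the average of
$\exp(-\frac12\sum_i\lambda_iu_i^\top\Omega^{-1}u_i)$ over uniformly distributed
orthonormal frames $(u_1,\dots,u_m)$ in $\R^d$. It is symmetric and log-convex
in $\lambda$. The conditional density of the sample eigenvectors given
$\lambda$ is proportional to this exponential, so
$a_i=-2\,\partial\log\Psi/\partial s_i$. Convexity and symmetry give
\begin{equation}\label{eq:convex}
  \frac{\partial a_i}{\partial s_i}\le a_i,\qquad
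  \frac{a_i}{\lambda_i}\le\frac{a_j}{\lambda_j}\quad\text{if }\lambda_i>\lambda_j .
\end{equation}

Replace $\Omega$ by $O\Omega O^\top$ with a Haar distributed orthogonal matrix
$O$, and let $p_\theta$ be the resulting mixture density of $A$. Functions of
$A^\top A$, such as $T$ and $\Tor$, keep their laws. We have
$p_0(A)\propto\Psi(\lambda)$ and
\begin{equation}\label{eq:group}
  p_\theta(y,z_1,\dots,z_n)=e^{-d\theta/2}p_0(e^{-\theta/2}y,z_1,\dots,z_n).
\end{equation}
If $y$ is multiplied by $e^{\theta/2}$, the derivative of $s_i$ at $\theta=0$ is
$x_i^2$. The score of $p_\theta$ at zero is therefore $(\Tor-d)/2$. It has mean
zero and variance $\nu/2$.

This score is the conditional expectation given $A$ of the score for known $O$,
whose variance is $d/2$. Hence $\nu\le d$, with equality when $\Omega$ is a
multiple of $I$. The law of $J$ in~\eqref{eq:J} is free of $\Omega$ for each
$\theta$. Differentiating $\E_\theta J$ at zero in the two models gives
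$\E J^2=\E\{J(\Tor-d)/2\}$. The Cauchy--Schwarz inequality then gives
$\nu_*\le\nu$. \qed

\subsection{An Inequality for Poisson Kernels}

Let $P(t)=h/(t^2+h^2)$, $Q(t)=t/(t^2+h^2)$ and $L(t)=\coth(t/2)-2/t$, so that
$q_h=L+2Q$. The function $L$ is increasing and Lipschitz, and $|L|\le1$. Define
vectors in $\R^m$ by $\mathbf P_i=\sum_{j\le m}P(t_{ij})$ and
$\mathbf Q_i=\sum_{j\le m}Q(t_{ij})$. The next inequality takes the place of
regularity assumptions on the spectrum.

\begin{lemma}\label{lem:poisson}
For all real $s_1,\dots,s_m$ and all $h>0$, we have
$\|\mathbf P\|^2\ge3\|\mathbf Q\|^2$.
\end{lemma}

\begin{proof}
Let $\mu$ be the counting measure of the $s_j$, and let $\rho_b$ be its
convolution with the Cauchy density of scale $b$. We show that
\begin{equation}\label{eq:cubic}
  \|\mathbf P\|^2-3\|\mathbf Q\|^2=\frac{2\pi^2}3\int
  \big(2\rho_{h/2}^3-3\rho_{h/2}^2\,\rho_{3h/2}+\rho_h^3\big).
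\end{equation}
The Fourier transforms of $\rho_b$, $P$ and $Q$ are $e^{-b|\xi|}\hat\mu(\xi)$,
$\pi e^{-h|\xi|}$ and $-\mathrm i\pi\sgn(\xi)e^{-h|\xi|}$. Each side
of~\eqref{eq:cubic} is thus the integral of
$(2\pi)^{-2}\hat\mu(\xi_1)\hat\mu(\xi_2)\hat\mu(\xi_3)$ over
$\xi_1+\xi_2+\xi_3=0$ against an integrable multiplier, which may be
symmetrized. On the left the multiplier is
$\pi^2e^{-h(|\xi_1|+|\xi_2|)}(1+3\sgn\xi_1\sgn\xi_2)$.

Almost everywhere two frequencies share a sign. Call their absolute values $u$
and $v$; the third has absolute value $u+v$. The symmetrized multiplier on the
left is
\[
  \tfrac{2\pi^2}3\,e^{-h(u+v)}(2-e^{-hu}-e^{-hv}).
\]
The three terms of the integral on the right contribute $e^{-h(u+v)}$ times
$2$, $-(e^{-hu}+e^{-hv}+e^{-h(u+v)})$ and $e^{-h(u+v)}$, respectively. This
proves~\eqref{eq:cubic}.

Finally, $3\rho_{h/2}^2\rho_{3h/2}\le2\rho_{h/2}^3+\rho_{3h/2}^3$ by the
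arithmetic--geometric mean inequality. Also
$\int\rho_{3h/2}^3\le\int\rho_h^3$, because $\rho_{3h/2}$ is the convolution of
$\rho_h$ with a probability density.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:oracle}(b)}

By the Jacobian of the singular value decomposition, the unordered
$(s_1,\dots,s_m)$ have density proportional to
$\Psi(\lambda)\prod_i\lambda_i^{(K-m+1)/2}\prod_{i<j}|\lambda_i-\lambda_j|$.
Twice its logarithmic derivative in $s_i$ is $R_i-a_i$, where
$R_i=K+\sum_{j\ne i}\coth(t_{ij}/2)$. Integration by parts gives a form of
Stein's identity \citep{Stein86},
\begin{equation}\label{eq:stein}
  \E\ip ga=\E\{\ip gR+2\dv g\},
\end{equation}
which we apply to the vector fields $g=a$ and $g=\hat a$. This is legitimate.
Both fields and their derivatives are bounded by polynomials in $\lambda$, the
density is locally Lipschitz, $\Psi$ decays exponentially, and the factors
$|\lambda_i-\lambda_j|$ cancel the poles of $R$. For any $g$,
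\begin{equation}\label{eq:near}
  \ip g{R-\hat a}=2\sum_{i\ne j}g_i\Big\{\frac1{t_{ij}}-Q(t_{ij})\Big\}
  =h\sum_{i\ne j}\frac{g_i-g_j}{t_{ij}}P(t_{ij}).
\end{equation}

\emph{The field $a$.} The second inequality in~\eqref{eq:convex} gives
\[
  \frac{a_i-a_j}{t_{ij}}\le(a_i+a_j)\frac{\tanh(t_{ij}/2)}{t_{ij}}
  \le\frac{a_i+a_j}2 .
\]
The first gives $\E\dv a\le\E\Tr(\Omega^{-1}S)=dM$. Hence
\begin{equation}\label{eq:first}
  \E\ip a{a-\hat a}\le h\,\E\ip a{\mathbf P}+2dM .
\end{equation}

\emph{The field $\hat a$.} Let $G=\sum_{i,j}Q'(t_{ij})$. Then
$0\le G\le m^2/h^2$, since $Q'$ has the nonnegative Fourier transform
$\pi|\xi|e^{-h|\xi|}$ and $Q'(0)=h^{-2}$. From
$Q(t)=\operatorname{Re}(t+\mathrm ih)^{-1}$ we get
\[
  \sum_{i\ne j}\frac{\mathbf Q_i-\mathbf Q_j}{t_{ij}}
  =-\operatorname{Re}\sum_l\sum_{i\ne j}
  \frac1{(t_{il}+\mathrm ih)(t_{jl}+\mathrm ih)}
  =\|\mathbf P\|^2-\|\mathbf Q\|^2-G .
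\]
Now $\hat a_i=K+\sum_jL(t_{ij})+2\mathbf Q_i$. The first two terms form an
increasing function of $s_i$, so they contribute a nonnegative amount
to~\eqref{eq:near}. With
$W=\|\mathbf P\|^2-3\|\mathbf Q\|^2$, which is nonnegative by
Lemma~\ref{lem:poisson}, we obtain
\begin{equation}\label{eq:pointwise}
  \ip{\hat a}{R-\hat a}\ge2W-2G\ge-2m^2/h^2 .
\end{equation}
Also $\dv\hat a=\sum_{i\ne j}q_h'(t_{ij})\ge2G-2m/h^2$. By~\eqref{eq:stein},
$\E\ip{\hat a}{a-\hat a}\ge2\E W-4m/h^2$. Subtracting this
from~\eqref{eq:first} gives
\begin{equation}\label{eq:regret}
  \mathcal R:=\E\|a-\hat a\|^2+2\E W
  \le h\,\E\ip a{\mathbf P}+2dM+4m/h^2 .
\end{equation}

\emph{Closing the bound.} The numbers $\lambda_iu_i^\top\Omega^{-1}u_i$ are
diagonal entries of the white Wishart matrix $A^\top\Omega^{-1}A$ in the basis
of right singular vectors. So $\E\|a\|^2\le dM(d+M+1)\le Cn^3$. Since
$2\|\mathbf Q\|\le\|\hat a\|+(K+m)\sqrt m$, we have
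$\E\|\mathbf P\|^2=\E W+3\E\|\mathbf Q\|^2\le C(n^3+\mathcal R)$. Thus
\[
  \mathcal R\le Chn^{3/2}(n^3+\mathcal R)^{1/2}+Cn^2+Cn/h^2 .
\]
As $\mathcal R$ is finite and $1/n\le h\le1$, this yields
\begin{equation}\label{eq:Rbound}
  \mathcal R\le C(n^3h+n/h^2),\qquad \E\|\mathbf P\|^2\le Cn^3 .
\end{equation}
The fourth moments of a uniform unit vector give
\[
  \E(T-\Tor)^2=\frac{2\E\|a-\hat a\|^2+\E(\sum_ia_i-dM)^2}{M(M+2)} .
\]
The last expectation is at most $\Var\Tr(\Omega^{-1}S)=2dM$. This proves the
lemma. \qed

\subsection{Proof of Theorem~\ref{thm:adapt}}\label{app:power}

By Lemma~\ref{lem:oracle}(a), $\nu\asymp n$. We first take $h=n^{-\gamma}$ with
$0<\gamma<1/4$, and treat other bandwidths in Step~4.

\emph{Step 1: the null distribution.} With $\mu$ as above,
$\|\hat a\|^2=\int(K+q_h*\mu)^2d\mu$. The supremum norm and total variation of
$q_h$ are $O(1/h)$, and those of $K+q_h*\mu$ are $O(n/h)$. If a bounded number
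of columns of $A$ are replaced or added, the counting function of the $s_i$
changes by $O(1)$ uniformly, by interlacing. Integration by parts shows that
$\|\hat a\|^2$ changes by $O(n^2/h^2)$. Therefore
\begin{equation}\label{eq:stable}
  \hat\nu\text{ changes by }O(h^{-2}).
\end{equation}
The Efron--Stein inequality gives $\Var\hat\nu=O(n/h^4)=o(n^2)$. By
Lemma~\ref{lem:oracle}(b), $\E\hat\nu=\E(T-d)^2/2=\nu+o(n)$. Hence
\begin{equation}\label{eq:nuhat}
  \E(\hat\nu-\nu)^2=o(n^2).
\end{equation}
Let $x$ be a uniform unit vector in $\R^M$, and let $\sum_ic_i=0$ and
$\max_i|c_i|/\|c\|\to0$. Writing $x$ as a normalized Gaussian vector and using
Lindeberg's theorem shows that $M\sum_ic_ix_i^2/(\sqrt2\|c\|)\to\cN(0,1)$. This
applies given $S$ to $c_i=\hat a_i-d$, for which $\max_i|c_i|=O(n/h)$ and
$\|c\|^2=M(M+2)\hat\nu$. So the critical value is
\begin{equation}\label{eq:crit}
  d+z_\alpha\sqrt{2\nu}+o_P(\sqrt n),
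\end{equation}
and $(T-d)/\sqrt{2\nu}\to\cN(0,1)$. By Lemma~\ref{lem:oracle}(b), the same
limit holds for $V=(\Tor-d)/\sqrt{2\nu}$.

\emph{Step 2: the upper bound.} Let $g$ be standard normal. Since $\E V^2=1$,
the convergence of $V$ holds in the Wasserstein-1 distance, so
\[
  \varepsilon_n=\sup_t|\E(V-t)_+-\E(g-t)_+|\to0 .
\]
Let $\varphi$ have level $\alpha$ on the orthogonal orbit of $\Omega$, and put
$b(u)=\int\varphi\,p_\theta$ at $\theta=u\sqrt{2/\nu}$. Then $b(0)\le\alpha$.
By~\eqref{eq:group}, the score at $\theta$ has the same law under $p_\theta$ as
the score at zero has under $p_0$. Hence $b'(u)=\E_\theta(\varphi V_\theta)$,
where $V_\theta$ is distributed as $V$. For every $t$,
$\varphi V_\theta\le t\varphi+(V_\theta-t)_+$. Therefore
\[
  b'(u)\le\inf_t\{tb(u)+\E(g-t)_+\}+\varepsilon_n
  =\Phi'[\Phi^{-1}\{b(u)\}]+\varepsilon_n .
\]
The function $\Phi'\circ\Phi^{-1}$ is locally Lipschitz on $(0,1)$, and
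$\Phi(u-z_\alpha)$ solves the equation with $\varepsilon_n=0$ and initial value
$\alpha$. The comparison theorem for differential equations gives
\begin{equation}\label{eq:envelope}
  b(u)\le\Phi(u-z_\alpha)+o(1)\quad\text{uniformly for bounded }u\ge0 .
\end{equation}
The infimum of the power over the orbit is at most its average. With
Appendix~\ref{app:reduce}, this proves part~(b).

\emph{Step 3: the drift of $T$.} Let $T(\theta)$ be the statistic computed from
$(e^{\theta/2}y,z_1,\dots,z_n)$, and let $\dot T=T'(0)$, viewed as a function
of $A$. Since $q_h$ is real analytic, the analytic functional calculus for
$A^\top A$ shows that $T$ is smooth on matrices of rank $m$. Complete the right
singular vectors to an orthonormal basis $v_1,\dots,v_M$, with $x_i=e^\top v_i$
and $\lambda_i=0$ for $i>m$. The derivative of $A^\top A$ has entries
$x_ix_j(\lambda_i+\lambda_j)/2$ in this basis. First-order perturbation theory
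gives, for $i\le m$,
\[
  \dot s_i=x_i^2,\qquad
  \frac{d(x_i^2)}{d\theta}=x_i^2\sum_{j\le M,\,j\ne i}x_j^2\,
  \frac{\lambda_i+\lambda_j}{\lambda_i-\lambda_j}.
\]
Put $D_{ij}=\frac12(\hat a_i-\hat a_j)(\lambda_i+\lambda_j)/(\lambda_i-\lambda_j)$
if $\lambda_i\ne\lambda_j$, and $D_{ij}=0$ otherwise. Almost surely,
\begin{equation}\label{eq:Tdot}
  \dot T=\sum_{i,j\le M}D_{ij}x_i^2x_j^2
  +\sum_{i,j\le m}q_h'(t_{ij})\,x_i^2(x_i^2-x_j^2).
\end{equation}
Since $|q_h|\le C/h$, $|q_h'|\le C/h^2$ and $|\coth(t/2)|\le1+2/|t|$,
\begin{equation}\label{eq:Dbound}
  |D_{ij}|\le Cn/h^2,\qquad |\dot T|\le Cn/h^2 .
\end{equation}

The second sum in~\eqref{eq:Tdot} is bounded by $Ch^{-2}(1+M\sum_ix_i^4)$, so it
is $O(h^{-2})$ in $L^2$. By the Poincar\'e inequality on the sphere, the first
sum has variance $O(n/h^4)=o(n^2)$ given $S$. Using $K+m=d+M$ and
then~\eqref{eq:pointwise}, its conditional mean is
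\[
  \frac{\sum_{i\le m}\hat a_i(R_i-d)}{M(M+2)}
  =\hat\nu+\frac{\ip{\hat a}{R-\hat a}}{M(M+2)}\ge\hat\nu-\frac2{h^2}.
\]
With~\eqref{eq:nuhat}, we conclude that $\E\{(\nu-\dot T)_+^2\}=o(n^2)$.

For fixed $\Omega$, the likelihood ratio of $\theta$ to zero has second moment
$\{1-(e^\theta-1)^2\}^{-d/2}$. This is bounded for
$0\le\theta\le\theta_n=\log\Delta_n$, so these alternatives are contiguous to
the null hypothesis. By the Cauchy--Schwarz inequality,
\[
  \E\{T(0)+\theta_n\nu-T(\theta_n)\}_+
  \le\int_0^{\theta_n}\E_\theta(\nu-\dot T)_+\,d\theta=o(\sqrt n).
\]
The null law of $T(\theta_n)$ is the law of $T$ under the alternative, and
$\theta_n\nu/\sqrt{2\nu}\to\tau$. By contiguity, \eqref{eq:crit} holds under the
alternative too. So the lower limit of the power is at least
$\Phi(\tau-z_\alpha)$. The power is constant on the orbit,
so~\eqref{eq:envelope} gives the reverse inequality. As $\alpha$ is arbitrary,
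\begin{equation}\label{eq:alt}
  (T-d)/\sqrt{2\nu}\to\cN(\tau,1)\quad\text{under inflation by }\Delta_n .
\end{equation}

\emph{Step 4: other bandwidths.} Let $T_1$ and $\hat\nu_1$ use a bandwidth $h_1$
with $h_1\to0$ and $nh_1\to\infty$. By Lemma~\ref{lem:oracle}(b),
$\E(T_1-T)^2=o(n)$. Hence $T_1-T=o_P(\sqrt n)$ and
$\E\{(T_1-T)^2\mid S\}=o_P(n)$. It follows that $\hat\nu_1/\nu\to1$ in
probability and that the critical value of $T_1$ satisfies~\eqref{eq:crit}.
Contiguity carries these statements to the alternative, proving part~(a). \qed

\subsection{Proof of Theorem~\ref{thm:formula}}

Let $\bar c=\min(c,1)$. The empirical law of the $s_i-\log n$ converges weakly,
in probability, to the probability density $\rho(s)=ce^sf(e^s)/\bar c$. For
fixed $h\le1$ the kernel $q_h$ is bounded, continuous and odd, so
\[
  \E\hat\nu/n\to c(1-c)_++\bar c^{\,3}\int(q_h*\rho)^2\rho .
\]
By Lemma~\ref{lem:oracle}(b),
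$\limsup_n|(\E\hat\nu/n)^{1/2}-(\nu/n)^{1/2}|\le C\sqrt h$. It remains to let
$h\to0$.

By~\eqref{eq:Rbound}, $\int(P*\rho)^2\rho$ is bounded uniformly in $h$. Fatou's
lemma gives $\rho\in L^3$. By M.~Riesz's theorem, $Q*\rho$ converges in $L^3$ to
the principal value convolution of $\rho$ with $1/t$, which is a bounded
operator on $L^3$. Hence $\int(q_h*\rho)^2\rho\to\int g^2\rho$, where
$g(s)=\mathrm{p.v.}\int\coth\{(s-t)/2\}\rho(t)\,dt$. We claim that
\begin{equation}\label{eq:coth}
  \int g^2\rho=\frac13+\frac{4\pi^2}3\int\rho^3 .
\end{equation}
Both sides are continuous on $L^1\cap L^3$, so we may take $\rho$ to be a smooth
probability density with compact support. The function
$F(w)=\int\coth\{(w-t)/2\}\rho(t)\,dt$ is analytic for
$0<\operatorname{Im}w<2\pi$. It is real on $\operatorname{Im}w=\pi$, has boundary
value $g-2\pi\mathrm i\rho$ on $\R$, and tends exponentially fast to $\pm1$ as
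$\operatorname{Re}w\to\pm\infty$. By Cauchy's theorem, $\int_\R(F^3-F)$ is real.
Its imaginary part is $\int(-6\pi g^2\rho+8\pi^3\rho^3+2\pi\rho)$, which
proves~\eqref{eq:coth}. Finally,
$c(1-c)_++\bar c^{\,3}/3=\{1-(1-c)_+^3\}/3$ and
$\bar c^{\,3}\int\rho^3=c^3\int\lambda^2f^3$. \qed

\section{Justification of the Spectral Test in the GTLS Case}\label{app:eiv}

Let the columns of $\Gamma$ complete $\omega_0$ to an orthonormal basis of
$\R^{p+1}$. Put $y_0=B\omega_0$, $U=B\Gamma$ and $\nu=\nu(\Sigma)$.

\subsection{Proof of Theorem~\ref{thm:eiv}(a)}

Under the null hypothesis the noise in $B$ has independent $\cN(0,\Sigma)$
columns, and $(\E B)\omega_0=0$. So $y_0,Z_1,\dots,Z_n$ are independent
$\cN(0,\Sigma)$ vectors, independent of $U$. The projection $\Pi_{\omega_0}$
depends only on $U$. By exchangeability, each of the two inequalities defining
$\mathcal C$ fails at $\omega_0$ with probability at most $1/(n+1)$. A rejection
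requires that $\omega_0\notin\mathcal C$ or that the test at $\omega_0$ rejects.
These probabilities add up to at most $\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:eiv}(b)}

Steps 1 and 2 are under the null hypothesis.

\emph{Step 1: the set $\mathcal C$ is small.} By Gaussian concentration there
are constants $C,c_1>0$ such that the following hold with probability tending
to one:
\begin{enumerate}
\item[(i)] $\|y_0\|^2$ and all $\|Z_j\|^2$ are within $C\sqrt{n\log n}$ of
$\Tr\Sigma$;
\item[(ii)] the projection of $y_0$ on the columns of $U$, and that of each
$Z_j$ on the columns of $B$, has length at most $C\sqrt{\log n}$;
\item[(iii)] $\|Uv\|^2\ge(1+c_1)\|y_0\|^2$ for all unit vectors $v$.
\end{enumerate}
For (iii), note that $(\E U)(\E U)^\top=(\E B)(\E B)^\top\succeq XX^\top$, so
$b=\|(\E U)v\|$ is at least $\sqrt{N/C_0}$. Expanding the square gives
$\|Uv\|^2\ge b^2-Cb\sqrt{\log n}+\Tr\Sigma-C\sqrt{n\log n}$, uniformly in $v$.

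The sign of $\omega$ is immaterial. Write $\omega\in\mathcal C$ as
$\omega_0\cos\vartheta+\Gamma v\sin\vartheta$, with $\|v\|=1$ and
$0\le\vartheta\le\pi/2$, and put $\ell=\|Uv\|$. By (iii),
$\ell^2-\|y_0\|^2\ge c_2\ell^2$ for a constant $c_2>0$. By (ii),
\[
  \|B\omega\|^2\ge\|y_0\|^2+c_2(\ell\sin\vartheta)^2
  -2C\ell\sin\vartheta\sqrt{\log n}.
\]
The first inequality defining $\mathcal C$ and (i) give
$(\ell\sin\vartheta)^2=O(\sqrt{n\log n})$. As $\ell^2$ is at least of order $n$,
$\vartheta\to0$ uniformly on $\mathcal C$.

Next, $\omega'=-\omega_0\sin\vartheta+\Gamma v\cos\vartheta$ is orthogonal to
$\omega$, and $\|B\omega'\|\le2\ell$. The second inequality defining
$\mathcal C$ and (ii) give $|\ip{B\omega'}{B\omega}|\le2C\ell\sqrt{\log n}$. On
the other hand,
\[
  \ip{B\omega'}{B\omega}=(\ell^2-\|y_0\|^2)\sin\vartheta\cos\vartheta
  +\ip{y_0}{Uv}\cos2\vartheta .
\]
Hence $\ell\sin\vartheta=O(\sqrt{\log n})$. Let $\bar U$ be an orthonormal basis
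of the columns of $U$. We have shown that every $\omega\in\mathcal C$ satisfies
\begin{equation}\label{eq:local}
  B\omega=\pm\{1+O(n^{-1}\log n)\}(y_0+\bar Uw),\qquad
  \|w\|\le r_n=C_1\sqrt{\log n},
\end{equation}
for some $w\in\R^p$, where $C_1$ is a constant.

\emph{Step 2: $T$ is nearly constant on $\mathcal C$.} The $m$th singular value
of an $N\times M$ standard normal matrix is at least $|\sqrt N-\sqrt M|-t$ with
probability at least $1-e^{-t^2/2}$ \citep{DS01}. Let $\mathcal E$ be the set of
matrices whose $m$th singular value is at least $c_3\sqrt n$. By
Assumption~\ref{as:cov}, for small $c_3>0$ and with probability tending to one,
$(y_0+\bar Uw,Z_1,\dots,Z_n)\in\mathcal E$ for all $\|w\|\le r_n$.
By~\eqref{eq:Dbound}, the scalar factor in~\eqref{eq:local} changes $T$ by
$O(h^{-2}\log n)=o(\sqrt n)$.

Now move $y$ in the direction of a fixed unit vector $v\in\R^N$. In the basis of
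right singular vectors, the derivative of $A^\top A$ has entries
$x_ig_j+g_ix_j$, where $g_i=\sqrt{\lambda_i}\,u_i^\top v$ for $i\le m$ and
$g_i=0$ otherwise. The calculation leading to~\eqref{eq:Tdot} now gives
\begin{gather*}
  \partial_vT=\sum_{j\le m}b_j\,x_j\frac{u_j^\top v}{\sqrt{\lambda_j}},\\
  b_j=4\sum_{i\le M}\frac{\lambda_jD_{ij}x_i^2}{\lambda_i+\lambda_j}
  +2\sum_{i\le m}q_h'(t_{ij})(x_j^2-x_i^2).
\end{gather*}
Here $|b_j|\le Cn/h^2$, and $b_j$ depends only on $S$ and the $x_i^2$. Given
these, the signs of the $x_j$ are independent and symmetric. Khintchine's
inequality, Minkowski's inequality and $\|x_j\|_{L^k}\le C_kn^{-1/2}$ give, for
every $k\ge2$,
\begin{equation}\label{eq:khin}
  \|\mathbf 1_{\mathcal E}\,\partial_vT\|_{L^k}\le C_kh^{-2}.
\end{equation}

Let $F(w)$ be the statistic at $y=y_0+\bar Uw$. Given $U$, the law of this $y$
has a density relative to $\cN(0,\Sigma)$ with second moment at most
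$\exp(C_0r_n^2)=n^{C_2}$, where $C_2=C_0C_1^2$ does not depend on $k$. By the
Cauchy--Schwarz inequality and~\eqref{eq:khin} with exponent $2k$,
\[
  \E\{\mathbf 1_{\mathcal E}\|\nabla F(w)\|^k\}\le C_kn^{C_2/2}h^{-2k},
  \qquad\|w\|\le r_n,
\]
where the indicator is evaluated at the shifted matrix. For $k>p$, Morrey's
inequality bounds the oscillation of $F$ on the ball $\|w\|\le r_n$ by $C_kr_n$
times the $k$th root of the average of $\|\nabla F\|^k$ over the ball. Hence
\[
  \sup_{\|w\|\le r_n}|F(w)-F(0)|=O_P\big(r_n\,n^{2\gamma+C_2/(2k)}\big)
  =o_P(\sqrt n)
\]
for large $k$, because $\gamma<1/4$.

By~\eqref{eq:stable}, $\hat\nu$ varies by $O(h^{-2})$ over $\mathcal C$. The
argument for~\eqref{eq:crit} then shows that the critical values equal
$N+z_\alpha\sqrt{2\nu}+o_P(\sqrt n)$ uniformly on $\mathcal C$. Also
$\omega_0\in\mathcal C$ with probability tending to one. So, outside an event of
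vanishing probability, the test rejects if and only if
\begin{equation}\label{eq:equiv}
  F(0)>N+z_\alpha\sqrt{2\nu}+o_P(\sqrt n).
\end{equation}

\emph{Step 3: the alternative.} Since $\Delta_n-1=O(n^{-1/2})$, the law of all
the data under inflation is contiguous to the null law with the same $X$,
$\beta$ and $\Sigma$. Thus~\eqref{eq:equiv} still describes the test. Under
inflation, $y_0$ is independent of the control runs and is centered normal with
covariance
\[
  \frac{\Delta_n+\kappa}{1+\kappa}\,\Sigma=\big(1+\tau\sqrt{2/\nu}\big)\Sigma .
\]
The result follows from~\eqref{eq:alt}. \qed

\subsection{Proof of Theorem~\ref{thm:eiv}(c)}

Fix $\Sigma'$ in the orthogonal orbit of $\Sigma$. Draw the vectors
$\sqrt{n_i}\,X_i$ independently from $\cN(0,t\Sigma')$, with $t=2\max_in_i$.
Then $X$ satisfies Assumption~\ref{as:signal} with probability tending to one,
uniformly in $\Sigma'$. It suffices to bound the power averaged over $X$ and the
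orbit.

Let $E=(\bar\beta,I_p)$, where $\bar\beta_i=\beta_i/\sqrt{n_i}$, and let $e_1$ be
the first coordinate vector of $\R^{p+1}$. Under inflation, $B$ is centered
normal, and its columns $i$ and $j$ have covariance $V_{ij}\Sigma'$, where
\[
  V=I+(\Delta_n-1)e_1e_1^\top+tE^\top E .
\]
Let $\Delta'$ be the smallest eigenvalue of $V$, with unit eigenvector
$\omega_1$. Since $E\omega_0=0$,
\[
  1\le\Delta'\le\omega_0^\top V\omega_0=1+\tau\sqrt{2/\nu}.
\]
For large $n$ the first coordinate of $\omega_1$ is nonzero, since otherwise
$\Delta'=1+t$.

Put $V_0=V-(\Delta'-1)\omega_1\omega_1^\top$. Then $V_0-I$ is positive
semidefinite and annihilates $\omega_1$. If $V$ is replaced by $V_0$, the matrix
$B$ is therefore the sum of null noise and an independent matrix whose first
column is a linear combination of the others. This law is a mixture of null
distributions, so the test rejects under it with probability at most $\alpha$.

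Multiply $B$ on the right by $V_0^{-1/2}$ and then by an orthogonal matrix with
first column $\omega_1$. The two laws become those of the reduced model with
$d=N$, covariance $\Sigma'$, $n+p$ control runs, and inflation factors $1$ and
$\Delta'$. By~\eqref{eq:stable} and~\eqref{eq:nuhat}, adding $p$ control runs
changes $\nu$ by $o(n)$. The bound~\eqref{eq:envelope} shows that the average
power is at most $\Phi(\tau-z_\alpha)+o(1)$. \qed

\end{document}
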